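# On the Jump of the Average Similarity Degree between Solutions of Random *k*-SAT and Random CSPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Li proved that, for large arity $k$ or large domain size $d$, the average similarity degree between solutions of a random CSP jumps at a critical density. Their average weights each instance by $Z^2$, where $Z$ is its number of solutions. This paper treats the weight $Z^x$ for real $x\ge0$.

For each $x\ge1$ and all but finitely many pairs $(k,d)$, the average in Model GB rises from about $1/d$ to about $1$ at a threshold density that may depend on the number $n$ of variables. The rise takes $O(1)$ constraints if $x>1$ and $O(\sqrt n)$ constraints if $x=1$.

In contrast, suppose that each constraint forbids one tuple, as in $k$-SAT. For $0<x<1$ and all $k,d$, the distribution of the similarity degree converges at every density, and its limit is continuous in the density. The same holds for typical instances ($x=0$) below the solubility threshold, provided $(k,d)\ne(2,2)$. Thus, for fixed $x>0$ and large $k$, random $k$-SAT has the jump if and only if $x\ge1$.

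## 1. Introduction

A random constraint satisfaction problem (CSP) passes from soluble to insoluble as constraints are added. For random $k$-SAT, this transition was shown to have a limiting location by Ding, Sly and Sun [8] for large $k$, and by Carenini [5] for every $k\ge3$. Less is known about how the solutions are arranged before they disappear.

Xu and Li [19] approached this question through the average similarity degree. They proved that its limit is discontinuous in the density when $k$ or $d$ is large, and suggested that the solutions of a random instance condense abruptly at that point. Their average is a ratio of expected numbers of pairs of solutions, so rare instances can dominate it.

For typical instances, the cavity method predicts a condensation transition at which the probability of a close pair grows continuously from zero [12]. The rigorous results include the phase below condensation for CSPs with a symmetry that $k$-SAT lacks [6], the condensed phase of regular NAE-SAT [14], and replica symmetry breaking for $k$-SAT at positive temperature [7].

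The closest work is that of He, Li and Yang [11, Theorem 1.1]. For large $k$ they locate the condensation threshold $r_{cond}$ of random $k$-SAT, which lies below the solubility threshold. Below $r_{cond}$, the similarity of two random solutions converges in probability to a constant. Above it, close pairs have probability bounded away from zero. Their theorem does not give a limit law above $r_{cond}$, and they leave the behaviour at $r_{cond}$ open.

We place typical instances and the average of Xu and Li in one family, and ask which members of the family jump. The model is that of [19]. Fix integers $k,d\ge2$ and $1\le q<d^{k-1}$, and take $n$ variables with domain $[d]=\{1,\dots,d\}$.

**Model GB**

Step 1. *Draw $m$ independent uniform $k$-tuples of distinct variables.*

Step 2. *For each of them, independently, forbid a uniform set of $q$ tuples of values.*

Random $k$-SAT is the case $d=2$, $q=1$. Write $\phi=\phi(n,m)$ for the instance and $Z$ for its number of solutions. Put
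$$p=q/d^k,\qquad r_1=-\ln d/\ln(1-p),$$
so that $EZ=d^{\,n-m/r_1}$. Let $r_{sat}$ be the supremum of those $r$ for which $\phi(n,\lfloor rn\rfloor)$ is soluble with probability tending to one (whp).

**Definition 1.1** *Similarity degree*

The similarity degree of two assignments is $s=s(\sigma,\tau)=|\{v:\sigma_v=\tau_v\}|/n$.

**Definition 1.2** *Average similarity degree of order $x$*

For $x\ge0$ let $W(n,m)=EZ^x$, with $0^0=0$. Let $\langle\cdot\rangle$ denote the average over independent uniform solutions $\sigma,\tau$ of $\phi$. Define a probability law $P_x$, with expectation $E_x$, by
$$E_x[\,\cdot\,]=\frac{E[Z^x\langle\cdot\rangle]}{W(n,m)},\qquad\text{and put}\qquad s_x(n,m)=E_x\,s .$$

The average of Xu and Li is $s_2$. The law $P_1$ is the planted model, and $P_0$ is the ordinary model conditioned on solubility. Our two theorems show that the behaviour changes at $x=1$.

**Theorem 1.1** *Given $x\ge1$ and $0<\varepsilon<1/10$, there is $K_0$ such that the following holds whenever $k+d\ge K_0$ and $1\le q<d^{k-1}$. There are a constant $C$ and integers $m_n^*$ such that, for all large $n$, we have $|m_n^*/(r_1n)-1|\le\varepsilon$ and*
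$$s_x(n,m)\le\frac1d+\varepsilon\quad\text{for all }m<m_n^*,\qquad s_x(n,m)\ge1-\varepsilon\quad\text{for all }m\ge m_n^*+\Delta_n .$$
*Here $\Delta_n=C$ if $x>1$, and $\Delta_n=C\sqrt n$ if $x=1$.*

**Theorem 1.2** *Let $q=1$ and $k,d\ge2$. Assume either that $0<x<1$ and $\mathcal J=(0,\infty)$, or that $x=0$, $(k,d)\ne(2,2)$ and $\mathcal J=(0,r_{sat})$. Then there are probability measures $\zeta_{x,r}$ on $[0,1]$, weakly continuous in $r\in\mathcal J$, such that the law of $s$ under $P_x$ converges to $\zeta_{x,r}$ whenever $n\to\infty$ and $m/n\to r\in\mathcal J$. In particular, $s_x(n,\lfloor rn\rfloor)$ converges locally uniformly on $\mathcal J$ to a continuous function.*

**Corollary 1.3** *For random $k$-SAT with $k$ sufficiently large, $s$ converges in $P_0$-probability to a constant when $m/n\to r_{cond}$. The variance of $\zeta_{0,r}$ tends to zero as $r\downarrow r_{cond}$.*

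**Remark**: Theorem 1.1 extends the jump from $x=2$ to every real $x\ge1$, with $K_0$ independent of $q$. Theorem 1.2 shows that this range of $x$ cannot be enlarged. It also shows that, for every $k\ge3$, the similarity degree of typical $k$-SAT instances has no jump anywhere below $r_{sat}$. For $x=2$, Xu and Li also find the limit curves on both sides of the jump. We do not find these curves for other $x\ge1$, and we prove convergence of $m_n^*/n$ only for integers $x\ge2$ and small $\varepsilon$.

Several ideas come from earlier work. The special role of the exponent $1$ is familiar from the random energy model [10] and the Sherrington–Kirkpatrick model [18]. The exclusion of intermediate distances by counting goes back to [2,13], and concentration of the planted entropy was studied in [1]. Proposition 4.1 adapts Salez's form [17] of the interpolation method [3,9]. Section 5 adapts to counting the deletion argument of Carenini [5] and OpenAI [15], which is presented in [16]. Stars like those of Section 6 are appended to a formula in [11, Section 10] to study cluster masses.

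Section 2 estimates moments in the planted model, and Section 3 derives the jump from them. Section 4 shows that a local field can raise the free energy only quadratically beyond its linear effect. Section 5 passes from soft to hard constraints when $x=0$. The theorems are proved in Section 6, and Section 7 lists the remaining questions.

## 2. The moments of the number of solutions at a given similarity degree

In Sections 2 and 3 we assume $x\ge1$ and write $y=x-1$ and $\rho=m/(r_1n)$. Under $P_1$, the assignment $\sigma$ is uniform. Given $\sigma$, the constraints are independent and conditioned to be satisfied by $\sigma$. For $I\subseteq[0,1]$, let $Z_I$ count the solutions $\tau$ with $s(\sigma,\tau)\in I$. Then
$$W(n,m)=EZ\cdot E_1Z^y,\qquad P_x(s\in I)=\frac{E_1[Z^{y-1}Z_I]}{E_1Z^y}.\tag{2.1}$$

Fix $0<\eta<1/10$ and put $\gamma=\eta^3/8$. Divide $[0,1]$ into
$$\mathrm{far}=[0,\tfrac1d+\eta],\qquad \mathrm{mid}=(\tfrac1d+\eta,\,1-\tfrac\eta k),\qquad \mathrm{near}=[1-\tfrac\eta k,1].$$

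**Proposition 2.1** *Let $L\ge1$ be an integer, and let $k+d$ be sufficiently large in terms of $L$ and $\eta$. Then for every $q<d^{k-1}$, uniformly in $m$,*
$$E_1Z_I^L\le n^{O(1)}d^{-cn}\max(1,EZ)^L$$
*in each of the following cases:*

*(a) $I=\mathrm{mid}$, with $c=4\gamma$;*

*(b) $I=\mathrm{near}$ and $\rho\le1-\gamma$, with $c=2\gamma^2$;*

*(c) $I=\mathrm{far}$ and $\rho\ge1+\gamma$, with $c=2\gamma^2$.*

**Proof.** Consider assignments $\sigma^0=\sigma,\sigma^1,\dots,\sigma^L$, and let $X_0,\dots,X_L$ be their values at a uniform variable. With $H$ denoting entropy, put
$$h_j=\frac{H(X_j\mid X_0,\dots,X_{j-1})}{\ln d},\qquad h=\sum_{j=1}^Lh_j,\qquad s=s(\sigma^0,\sigma^1).$$
Choose $k$ distinct variables at random. Let $B_j$ indicate that the restriction of $\sigma^j$ to them differs from the restriction of every $\sigma^i$ with $i<j$. Define $\theta\ge\theta_1\ge0$ by
$$(1-p)^\theta=E(1-p)^{B_1+\dots+B_L},\qquad(1-p)^{\theta_1}=1-pEB_1 .$$

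Given that some tuples are allowed, a further tuple is allowed with probability at most $1-p$. So all the $\sigma^j$ are solutions with $P_1$-probability at most $(1-p)^{\theta m}=d^{-\rho\theta n}$. There are $n^{O(1)}$ possible laws of $(X_0,\dots,X_L)$. Given $\sigma$, each is realized by at most $d^{hn}$ lists of assignments. Therefore
$$E_1Z_I^L\le n^{O(1)}\max d^{\,n(h-\rho\theta)},\tag{2.2}$$
where the maximum is over lists with $s\in I$. We claim that
$$h\le L-4\gamma\ \text{ if } s\notin\mathrm{far},\qquad \theta\ge4\gamma\ \text{ if } s\notin\mathrm{near},\tag{2.3}$$
$$h\le\theta+2\gamma^2\ \text{ always},\qquad h\le\theta-4\gamma\ \text{ if } s\in\mathrm{mid}.\tag{2.4}$$

If $s\notin\mathrm{far}$, the inequalities of Fano and Pinsker give
$$(1-h_1)\ln d\ge\max(2\eta^2,\ \eta\ln d-\ln2)\ge\eta^3\ln d,$$
so $h_1\le1-\eta^3$. If $s\notin\mathrm{near}$, then $EB_1\ge1-s^k\ge\eta/2$. Since $p\le1/2$, this gives $\theta_1\ge\eta/4$. These two bounds prove (2.3).

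For (2.4) it suffices to treat two cases.

**Case 1.** Let $k\to\infty$. All errors in this case are uniform in $d$ and $q$. Call $j\ge1$ *remote* if $s(\sigma^i,\sigma^j)\le1-k^{-1/2}$ for all $i<j$. If $j$ is remote, then $P(B_j=0)\le Le^{-\sqrt k}$. Otherwise $h_j=o(1)$ by Fano's inequality. With $R$ the number of remote $j\ge2$, we obtain
$$h\le R+h_1+o(1),\qquad (1-p)^\theta\le(1-p)^{R+\theta_1}+pL^2e^{-\sqrt k}.$$
Since $(1-p)^{R+\theta_1}\ge2^{-L}$, it follows that $\theta-h\ge\theta_1-h_1-o(1)$.

If the index $1$ is remote, then $\theta_1=1-o(1)$; otherwise $h_1=o(1)$. In both cases $\theta_1-h_1\ge-o(1)$. For $s\in\mathrm{mid}$, the bounds $h_1\le1-\eta^3$ and $\theta_1\ge\eta/4$ improve this to $\eta^3-o(1)$.

**Case 2.** Let $k$ be fixed and $d\to\infty$. Then $p<1/d$ tends to zero, so $\theta=\sum_jEB_j+o(1)$. Put $t_j=P(X_j\in\{X_0,\dots,X_{j-1}\})$. We have
$$EB_j\ge1-t_j^k,\qquad h_j\le1-t_j+\frac{\ln(L+1)}{\ln d}.$$
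As $t_1=s$, this gives $\theta-h\ge s(1-s^{k-1})-o(1)$. For $s\in\mathrm{mid}$ we have $s(1-s^{k-1})\ge\eta(1-e^{-\eta/2})\ge\eta^2/4$. This proves (2.4).

Finally, write $h-\rho\theta$ as $(1-\rho)h+\rho(h-\theta)$ when $\rho\le1$, and as $(h-\theta)-(\rho-1)\theta$ when $\rho\ge1$. By (2.3) and (2.4), it is at most $L\max(1-\rho,0)-c$ in each of (a), (b) and (c). Now apply (2.2). ∎

**Proposition 2.2** *Take $L=\max(1,\lceil y\rceil)$. In each case of Proposition 2.1, $P_x(s\in I)\to0$ uniformly in $m$.*

**Proof.** Put $M=\max(1,EZ)$. Jensen's inequality and the bound $Z\ge1$ under $P_1$ give $E_1Z^y\ge M^y$.

For $y\ge1$, Hölder's inequality bounds the ratio in (2.1) by $(E_1Z_I^L)^{1/L}/M$. For $0<y<1$ we have $Z^{y-1}Z_I\le Z_I^y$, so the ratio is at most $(E_1Z_I/M)^y$. For $y=0$ we use $P_1(Z<M/n)\le1/n$, which bounds it by $1/n+nE_1Z_I/M$. ∎

## 3. The behaviour of $s_x$ as a function of $m$ for $x\ge1$

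Let $D(\sigma,\tau)$ be the probability that $\sigma$ and $\tau$ differ on at least one of $k$ random distinct variables, and put $D_m=E_xD$. Since $1-s\le D\le k(1-s)$, near pairs have $D\le\eta$ and far pairs have $D\ge2/5$.

A constraint conditioned to be satisfied by $\sigma$ is violated by $\tau$ with probability $p'D(\sigma,\tau)$. Here $p'=q/(d^k-1)$, and $p\le p'<1/2$.

**Proposition 3.1** *The conclusion of Theorem 1.1 holds for $x>1$.*

**Proof.** Put $y_-=\min(1,y)$ and $y_+=\max(1,y)$. Then
$$1-y_+V\le(1-V)^y\le1-y_-V\qquad(0\le V\le1).\tag{3.1}$$
Choose $\alpha>0$ with $\alpha^{1/y_+}\le\varepsilon/3$ and $\alpha\le y_-\varepsilon/4$. Take $\eta=y_-\alpha/(8y_+^2)$, and let $k+d$ be large enough for Proposition 2.2.

Let $Y_m=E_1Z^y$ and $Y'_m=E_1Z_{\rm near}^y$, computed with $m$ constraints. Apply (3.1) with $V$ the fraction of the solutions, or of the near solutions, that the next constraint destroys. This gives
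$$1-y_+p'D_m\le\frac{Y_{m+1}}{Y_m}\le1-y_-p'D_m,\qquad \frac{Y'_{m+1}}{Y'_m}\ge1-b,\tag{3.2}$$
where $b=y_+p'\eta\le\alpha$.

We follow the ratio $a_m=Y'_m/Y_m$. With $\omega=Z_{\rm near}/Z$, we have $a_m=E_x\omega^y$, while $\pi_m:=P_x(s\in\mathrm{near})$ equals $E_x\omega$. Jensen's inequality and (3.1) give
$$\pi_m^{y_+}\le a_m\le\pi_m^{y_-},\qquad y_-(1-\pi_m)\le1-a_m\le y_+(1-\pi_m).\tag{3.3}$$

Let $m_n^*$ be the first $m$ with $a_m\ge\alpha$. By Proposition 2.2 and (3.3), $|m_n^*/(r_1n)-1|\le\gamma+o(1)$. For $m<m_n^*$,
$$s_x(n,m)\le\frac1d+\eta+\alpha^{1/y_+}+o(1)\le\frac1d+\varepsilon .$$

Suppose that $a_m\le1-\alpha$. Then $1-\pi_m\ge\alpha/y_+$. The middle range has probability $o(1)$, so $D_m\ge\alpha/(4y_+)$ for large $n$, uniformly in $m$. Thus (3.2) gives
$$a_{m+1}\ge\frac{1-b}{1-2b}\,a_m\ge(1+b)a_m .$$
For every $m$, (3.2) also gives $a_{m+1}\ge a_m-\alpha$.

Consequently $a_m$ exceeds $1-\alpha$ within $\lceil\ln(1/\alpha)/\ln(1+b)\rceil$ steps of $m_n^*$, and it never again falls below $1-2\alpha$. From then on,
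$$1-s_x(n,m)\le D_m\le\eta+2\alpha/y_-\le\varepsilon .\qquad∎$$

**Remark**: Let $x\ge2$ be an integer and $\varepsilon<2/(5y)$. Summing over joint empirical laws of $x$ assignments shows that $n^{-1}\ln Y_{\lfloor rn\rfloor}$ converges for each $r$. By (3.2), the ratio $Y_{m+1}/Y_m$ is at most $1-2p'/5$ before the jump and at least $1-y\varepsilon p'$ after it. Between two distinct limit points of $m_n^*/n$, these bounds would give the limit incompatible slopes. So $m_n^*/n$ converges.

**Proposition 3.2** *The conclusion of Theorem 1.1 holds for $x=1$.*

**Proof.** Take $\eta=\varepsilon^2/16$. Let $\psi_1,\psi_2,\dots$ be the planted constraints, and let $\phi_m$ consist of the first $m$. Let $g_m$ and $g'_m$ be the expected decreases of $\ln Z$ and of $\ln Z_{\rm near}$ caused by $\psi_{m+1}$.

Given $\phi_m$, the assignment $\sigma$ is a uniform solution, so $E_1\ln Z=H(\sigma\mid\phi_m)$. Hence
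$$g_m=H(\psi_{m+1}\mid\phi_m)-H(\psi_1\mid\sigma).$$
By exchangeability, $g_m$ is non-increasing in $m$. Also $g_m\ge p'D_m$, because $-\ln(1-V)\ge V$.

Assume now that $1-2\gamma\le\rho\le2$. By Proposition 2.1(a), $Z_{\rm mid}=0$ except with exponentially small probability. The logarithms of both counts lie in $[0,n\ln d]$, so the exceptional event contributes $o(1)$ to the estimates below.

Join two solutions when they form a near pair, and let $\mathcal C$ be the component of $\sigma$. If $Z_{\rm mid}=0$, then $\mathcal C$ is exactly the set of solutions near $\sigma$, and $D\le2\eta$ on $\mathcal C\times\mathcal C$.

Condition only on $\phi_m$ and $\mathcal C$, where $\mathcal C$ has this last property. Then $\sigma$ is uniform on $\mathcal C$. So $\psi_{m+1}$ has density $(1-V)/(1-p)$ with respect to an unconditioned constraint, where $V$ is the fraction of $\mathcal C$ that it destroys.

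For an unconditioned constraint, $EV=p$ and $E[V(1-V)]\le2\eta p$. Use $-(1-V)\ln(1-V)\le V\sqrt{1-V}$ and the Cauchy–Schwarz inequality. For large $n$ we get
$$g'_m\le2p\sqrt{2\eta}+o(1)\le3p\sqrt\eta .\tag{3.4}$$

The function $(1-V)\ln^2(1-V)$ is bounded, so the decrease of $\ln Z_{\rm near}$ has bounded second moment. The same holds for $\ln Z$, on replacing $\mathcal C$ by the set of all solutions. Given $\sigma$, the constraints are independent and identically distributed, and the law of the two counts does not depend on $\sigma$. The Efron–Stein inequality therefore shows that $\Lambda_m=\ln(Z/Z_{\rm near})\ge0$ has variance $O(n)$ whenever $1-\gamma\le\rho\le2$.

Let $m^*=m_n^*$ be the first $m$ with $P_1(s\in\mathrm{near})\ge\varepsilon/3$. Its location and the bound for $m<m^*$ follow from Proposition 2.2. At $m^*$ we have $\Lambda_{m^*}\le\ln(6/\varepsilon)$ with probability at least $\varepsilon/6$. Chebyshev's inequality gives $E_1\Lambda_{m^*}=O(\sqrt n)$.

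By (3.4) and the monotonicity of $g_m$, for $t=o(n)$,
$$0\le E_1\Lambda_{m^*+t}\le O(\sqrt n)-t\,(g_{m^*+t}-3p\sqrt\eta).$$
Thus $g_m\le4p\sqrt\eta$ for all $m\ge m^*+C\sqrt n$, with a suitable $C$. For these $m$ we have $1-s_1(n,m)\le D_m\le4\sqrt\eta=\varepsilon$. ∎

## 4. The free energy with prescribed local structure

We now turn to Theorem 1.2, and assume $q=1$ and $0\le x<1$. A *literal* $(v,a)$ *holds* if $\sigma_v=a$. A constraint is a $k$-tuple of literals, and it is violated when all of them hold. Let $\mathcal H(\sigma)$ count the violated constraints. For $0<\beta<\infty$ put $Z_\beta=\sum_\sigma e^{-\beta\mathcal H(\sigma)}$.

In the *free model* all $km$ literals are independent and uniform. Model GB is the free model conditioned on no constraint repeating a variable. For $m=O(n)$ this event has probability bounded away from zero.

**Definition 4.1** *Pieces and kits*

A *piece* $\Gamma$ consists of:

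- a finite set of variables, connected by some *red* constraints;
- a finite set of *slots*, each carrying a literal on these variables;
- a *field* $h_v\in[-1,1]$ at each variable.

Pieces are taken up to isomorphism. The size $|\Gamma|$ is the total number of variables, red constraints and slots. A *kit* $K$ is a disjoint union of finitely many pieces, and $K(\Gamma)$ is the multiplicity of $\Gamma$ in it. For a function $\nu$ on pieces, put $\|\nu\|=\sum_\Gamma|\nu(\Gamma)||\Gamma|$.

Order the slots of $K$ uniformly at random and cut the list into $k$-tuples, discarding fewer than $k$ slots at the end. These tuples are the *blue* constraints. With $\mathcal H$ counting both colours, define
$$Z_\beta(K)=\sum_\sigma\exp\Big(-\beta\mathcal H(\sigma)+\sum_vh_v\mathbf 1\{\sigma_v=1\}\Big),\qquad f(K)=\mathcal M(Z_\beta(K)).$$
Here $\mathcal M(Y)=x^{-1}\ln EY^x$ if $x>0$, and $\mathcal M(Y)=E\ln Y$ if $x=0$.

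**Proposition 4.1** *There is a concave, positively homogeneous function $\Psi_\beta$ on $\{\nu\ge0:\|\nu\|<\infty\}$ such that $f(K_n)/n\to\Psi_\beta(\nu)$ whenever $\|K_n/n-\nu\|\to0$.*

**Proof.** Constants in this proof may depend on $\beta$ and $x$. A slot can be inserted by appending it to the list and exchanging it with a uniform position. This changes at most two constraints. Adding a piece without slots changes $f$ by $O(|\Gamma|)$. Hence adding or removing a slot changes $f$ by $O(1)$, and
$$|f(K)-f(K')|\le C\|K-K'\|.\tag{4.1}$$

Let $K_1,K_2$ have $N_1,N_2$ slots. Put $N=N_1+N_2$ and $U=\lceil N^{2/3}\rceil$. We show that
$$f(K_1+K_2)\ge f(K_1)+f(K_2)-CU.\tag{4.2}$$
If some $N_i\le U$, this follows by removing the slots of $K_i$. Otherwise put $\pi_i=(N_i-U)/(N-2U)$ and $M=\lfloor(N-2U)/k\rfloor$.

A *word* consists of $M$ blocks of $k$ letters from $\{1,2\}$. Fill the positions bearing the letter $i$ with distinct uniform slots of $K_i$. This gives $M$ blue constraints. Let $G$ be $\mathcal M(Z_\beta/Z_\beta^0)$ for the given word, where $Z_\beta^0$ is computed without blue constraints. Put $G=0$ if there are too few slots. In all cases $|G|\le\beta N$.

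A *mixed* block has independent letters of law $\pi$. A *pure* block repeats one letter of law $\pi$. Consider a word with independent blocks, each of one of these two kinds. By Hoeffding's inequality, it leaves between $U/2$ and $2U$ slots of each kit unused, except with probability $O(e^{-cN^{1/3}})$. We may neglect the exceptional words.

If all blocks are pure, the partition function splits into two independent factors. Hence
$$EG\ge f(K_1)+f(K_2)-\ln Z_\beta^0-CU.$$
If all blocks are mixed, condition on the letter counts. Given the set of used slots, their order is then uniform. Jensen's inequality gives
$$EG\le f(K_1+K_2)-\ln Z_\beta^0+CU.$$

It remains to change the blocks from pure to mixed one at a time. Fix the other blocks, and let the current block contain $j$ ones. Drawing its slots from the unused ones with replacement changes $G$ by $O(1/U)$.

The new constraint multiplies $Z_\beta$ by $1-(1-e^{-\beta})t$, where $t$ is its violation probability under the Gibbs measure of the other constraints. There are summable coefficients $c_\ell\ge0$ such that the $x$th power of this factor is $1-\sum_{\ell\ge1}c_\ell t^\ell$. For $x=0$, its logarithm has the form $-\sum_{\ell\ge1}c_\ell t^\ell$. So the block adds $\chi(u_j)$ to $G$, where
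$$u_j=-\sum_{\ell\ge1}c_\ell\,E'\big[Q_{1,\ell}^{\,j}Q_{2,\ell}^{\,k-j}\big],\qquad \chi(u)=\begin{cases}x^{-1}\ln(1+u),&x>0,\\ u,&x=0.\end{cases}$$
Here $Q_{i,\ell}$ is the fraction of unused slots of $K_i$ whose literal holds in all of $\ell$ independent Gibbs samples. The average $E'$ is over these samples and over the fillings of the other blocks, weighted by $Z_\beta^x$. It does not depend on $j$.

The arithmetic–geometric mean inequality gives $u_j\ge\frac jku_k+(1-\frac jk)u_0$. Since $\chi$ is increasing and concave, the same inequality holds for the values $\chi(u_j)$. A mixed block has $Ej=k\pi_1$, so its mean contribution is at least that of a pure block. The total error is $O(N/U)$, which proves (4.2).

A theorem of de Bruijn and Erdős [4] implies that $a_n/n$ converges if $a_n=O(n)$ and $a_{n+n'}\ge a_n+a_{n'}-C(n+n')^{2/3}$. For finitely supported $\nu$, it applies to $a_n=f(\lfloor n\nu\rfloor)$. By (4.1), the limit extends to all $\nu$ and to all sequences $K_n$ as stated. It is homogeneous, and it is superadditive by (4.2). Hence it is concave. ∎

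Suppose that each variable $v$ of each piece with zero field has a *mark* $\xi_v\in[0,1]$, invariant under isomorphisms. For $|h|\le1$, let $K^h$ and $\nu^h$ be obtained by putting the field $h\xi_v$ at every variable $v$.

**Proposition 4.2** *If $\nu$ is supported on pieces with zero field, then for every $\beta$,*
$$\Psi_\beta(\nu^h)+\Psi_\beta(\nu^{-h})\le2\Psi_\beta(\nu)+\frac{h^2}2\sum_\Gamma\nu(\Gamma)|\Gamma|^2 .$$

**Proof.** Let $K=\lfloor n\nu\rfloor$, and divide $2K$ into pairs of isomorphic pieces. In each pair, toss a fair coin to decide which piece receives $h$ and which receives $-h$. Every outcome is a copy of $K^h+K^{-h}$.

For a fixed assignment, each pair contributes to the field term a random sign times a number of modulus at most $|h||\Gamma|$. The mean exponential of the field term is therefore at most $\exp(\frac12h^2\sum_\Gamma K(\Gamma)|\Gamma|^2)$. By concavity of $t^x$ and $\ln t$,
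$$f(K^h+K^{-h})\le f(2K)+\tfrac12h^2\sum_\Gamma K(\Gamma)|\Gamma|^2 .$$
Divide by $n$ and apply Proposition 4.1. ∎

The quadratic term does not depend on $\beta$. This is what allows us to return to hard constraints.

## 5. The number of solutions of a typical instance

This section is needed only for $x=0$. We assume $q=1$ and $(k,d)\ne(2,2)$, so that $k/(d(k-1))\le3/4$.

**Proposition 5.1** *If $m/n\to r>0$, then $n^{-1}\ln Z_\beta$ converges in probability to a constant $F_\beta(r)$. The function $F=\lim_{\beta\to\infty}F_\beta$ is non-negative and continuous on $(0,r_{sat})$.*

**Proof.** Split the variables into two parts of sizes $\alpha_1n$ and $\alpha_2n$. Let $\lambda_1,\lambda_2>0$ satisfy $r^{-1/(k-1)}=\sum_i\alpha_i\lambda_i^{-1/(k-1)}$. In the free model, take Poisson numbers of constraints, with mean $trn$ on all the variables and mean $(1-t)\lambda_i\alpha_in$ on part $i$.

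Expanding the logarithm as in Section 4 gives
$$\frac d{dt}E\ln Z_\beta=n\sum_{\ell\ge1}c_\ell\,E\Big[\sum_i\alpha_i\lambda_iQ_{i,\ell}^k-r\Big(\sum_i\alpha_iQ_{i,\ell}\Big)^k\Big].$$
Now $Q_{i,\ell}$ is the fraction of all literals of part $i$ that hold in $\ell$ Gibbs samples. The bracket is non-negative by Hölder's inequality.

Taking $\lambda_1=\lambda_2=r$ gives superadditivity, so $n^{-1}E\ln Z_\beta$ has a limit $F_\beta(r)$. One constraint changes $\ln Z_\beta$ by at most $\beta$. This transfers the limit to Model GB, gives concentration, and makes $F_\beta$ continuous. Taking $\alpha_1=\alpha_2$ then shows that $F_\beta$ is concave in $r^{-1/(k-1)}$.

The decreasing limit $F$ is concave in the same variable. On $(0,r_{sat})$ we have $0\le F\le\ln d$, so $F$ is continuous there. ∎

A *partial assignment* takes values in $[d]\cup\{*\}$, and no literal on a starred variable holds. A *short constraint* has $k-1$ literals. Random constraints of either length have distinct variables.

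**Proposition 5.2** *Let $S$ be a set of partial assignments on $N\ge k$ variables, let $z>0$, and let $1\le g\le N$ be an integer. With $C_0=(k+2d)^{k-1}$,*
$$\begin{aligned}&P(\text{fewer than }kz\text{ elements of }S\text{ survive }g\text{ random constraints})\\&\qquad\ge P(\text{fewer than }z\text{ elements of }S\text{ survive one random short constraint})-C_0g^{1-k}.\end{aligned}$$

**Proof.** We may assume $|S|\ge kz$. Call a literal *rigid* if it fails to hold in fewer than $z$ elements of $S$. Each variable has at most one rigid literal. Let $R$ be the number of rigid literals, and put $w_i=d^{-i}\binom Ri/\binom Ni$.

The probability on the right is at most $w_{k-1}\le1/2$. The probability on the left is at least $1-(1-w_k)^g$.

If $R-k+1\ge2dN/g$, then $gw_k\ge2w_{k-1}$. The left side is then at least $1-e^{-2w_{k-1}}\ge w_{k-1}$. Otherwise $w_{k-1}\le(R/N)^{k-1}\le C_0g^{1-k}$. ∎

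Let an independent Poisson$(1)$ number of constraints arrive at each time $t=1,2,\dots$. Let $N_j(t)$ count the partial assignments with at most $j$ stars that survive until time $t$. Fix $B$ and a real number $w$ with $|w|\le Bn$, and put
$$T_j=\min\{t\ge0:N_j(t)<e^{t-w}\}.$$

**Proposition 5.3** *For $1\le J\le n$ we have $E(T_J-T_0)\le Cn(J/n)^{1/5}$, where $C$ depends only on $k,d,B$.*

**Proof.** All the $T_j$ are at most $t_*=\lceil(B+\ln(d+2))n\rceil$. Fix $j\ge1$ and a variable $v$. Let $S_t^v$ consist of the partial assignments counted by $N_j(t)$ that have a star at $v$. This set depends only on the constraints avoiding $v$. Let $T^v$ be the first $t$ with $|S_t^v|<e^{t-w}$. We first show that, for integers $L\ge1$,
$$P(T^v>T_{j-1}+L)\le CL^{-5/4}.\tag{5.1}$$
We may assume that $L$ is large and that $L\le t_*$.

For $a\in[d]$, take the constraints that arrive by time $t_*$ and contain $(v,a)$, and delete that literal from them. This gives $d$ independent, identically distributed lists of short constraints. The lists have Poisson lengths of bounded mean and are independent of the constraints avoiding $v$.

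Let $b_t$ be the probability, given $S_t^v$, that fewer than $e^{t-w}$ of its elements survive one such list. Put $b=L^{-5/(4d)}$, and let $t_0\le t_*$ be the first time with $b_t\ge b$.

An element of $S_t^v$ that survives list $a$ is counted by $N_{j-1}(t)$ once we set $v=a$. So if $T_{j-1}<t_0$, each of the $d$ lists leaves fewer than $e^{t_0-1-w}$ elements of $S_{t_0-1}^v$. Therefore
$$P(T_{j-1}<t_0)\le b^d=L^{-5/4}.$$

Now condition on the constraints avoiding $v$ up to the stopping time $t_0$. Put
$$\Delta=\lceil\ln L\rceil,\qquad g=\lceil(4C_0\Delta/b)^{1/(k-1)}\rceil .$$
For large $L$ we have $g\le n-1$, and a list is longer than $\Delta$ with probability at most $b/4$. Hence $\Delta$ short constraints leave fewer than $e^{t_0-w}$ elements of $S_{t_0}^v$ with probability at least $3b/4$.

Replace these short constraints one at a time by Proposition 5.2, each time conditioning on all the other constraints. It follows that a batch of $g\Delta$ full constraints leaves fewer than $k^\Delta e^{t_0-w}\le e^{t_0+L-w}$ elements with probability at least $b/2$.

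In the next $L$ steps at least $L/2$ constraints avoiding $v$ arrive, except with probability $e^{-cL}$. Moreover,
$$g\Delta/b=O\big(b^{-k/(k-1)}\ln^2L\big)=O\big(L^{15/16}\ln^2L\big).$$
Dividing these constraints into independent batches gives $P(T^v>t_0+L)\le2\exp(-cL^{1/16}/\ln^2L)$. This proves (5.1).

Suppose next that $L\ge\ln(4n/j)$ and $T_j-T_{j-1}>2L$. At $t=T_j-1$ we have $N_j(t)\ge e^{t-w}$ and $N_{j-1}(t)\le N_j(t)/2$. Thus $\sum_v|S_t^v|\ge jN_j(t)/2$.

Each term of this sum is at most $N_j(t)$. So at least $j/4$ variables satisfy
$$|S_t^v|\ge\frac j{4n}N_j(t)\ge e^{t-L-w}.$$
Each of them has $T^v>t-L\ge T_{j-1}+L$. By (5.1) and Markov's inequality,
$$P(T_j-T_{j-1}>2L)\le C(n/j)L^{-5/4}.$$
Hence $E(T_j-T_{j-1})\le C(n/j)^{4/5}$. Summing over $j\le J$ finishes the proof. ∎

**Proposition 5.4** *If $m/n\to r\in(0,r_{sat})$, then $n^{-1}\ln Z\to F(r)$ in probability.*

**Proof.** The upper bound follows from $Z\le Z_\beta$. For the lower bound, fix $r<r'<r_{sat}$ and $0<\delta<(r'-r)/2$. Put $t_1=\lfloor r'n\rfloor$ and $w=t_1-n(F(r')-\delta)$.

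Let $0<\varepsilon<\delta/(2\ln d)$ and $J=\lfloor\varepsilon n\rfloor$. By starring one variable in each violated constraint, we see that at time $t_1$
$$Z_\beta\le d^JN_J(t_1)+d^ne^{-\beta\varepsilon n}.$$
Choose $\beta$ with $de^{-\beta\varepsilon}\le e^{-\delta}$. Proposition 5.1 then gives $N_J(t_1)\ge e^{t_1-w}$ whp, that is, $T_J>t_1$ whp.

Put $t_2=t_1-\lfloor\delta n\rfloor$. By Proposition 5.3,
$$P(T_0\le t_2)\le C\varepsilon^{1/5}/\delta+o(1).$$
Since $\varepsilon$ is arbitrary, $T_0>t_2$ whp. So whp the instance at time $t_2$ has at least $e^{n(F(r')-2\delta)}$ solutions. It also has more than $m$ constraints whp. Let $\delta\downarrow0$ and then $r'\downarrow r$, and use the continuity of $F$. ∎

## 6. Proofs of theorems

Fix $x$ and $r\in\mathcal J$ as in Theorem 1.2. Choose $0<\kappa<1$ with $3\kappa rk(k-1)<1$. Colour each constraint red with probability $\kappa$ and blue otherwise, independently of everything else.

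The instance then has a kit $K$ with zero field. Its pieces are the components formed by the red constraints, and its slots are the occurrences of literals in blue constraints. In the free model, given $K$, the blue constraints are distributed as in Section 4. For marks as in that section, put
$$X=\sum_v\xi_v,\qquad A=\sum_v\xi_v\mathbf 1\{\sigma_v=1\}.$$

Call a piece with $e$ red constraints a *tree* if it has $1+(k-1)e$ variables. We use the standard law of large numbers for the components of a subcritical random hypergraph. In an unweighted instance whose density tends to a limit at most $3r$, the vector $K/n$ converges in norm, in probability, to a limit supported on trees. Also, whp,
$$\sum_\Gamma K(\Gamma)|\Gamma|^2\le Cn.\tag{6.1}$$

**Proposition 6.1** *There are constants $a$ and $a_0$ such that $A/n\to a$ and $X/n\to a_0$ in $P_x$-probability, along every sequence with $n\to\infty$ and $m/n\to r$.*

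**Proof. Case 1.** Let $x=0$. The limit $\nu$ of $K/n$ determines $a_0$. In the free model, Proposition 4.1 and Azuma's inequality for a random ordering give $n^{-1}\ln Z_\beta(K^h)\to\Psi_\beta(\nu^h)$ in probability. This convergence passes to Model GB. In particular, $\Psi_\beta(\nu)=F_\beta(r)$.

Let $a$ lie in the support of a subsequential limit law of $A/n$. Since $Z\langle e^{hA}\rangle\le Z_\beta(K^h)$, Proposition 5.4 gives
$$F(r)+ha\le\Psi_\beta(\nu^h).$$
Let $a'$ be another such point, possibly from another sequence. Add its inequality for $-h$ and apply Proposition 4.2. This gives
$$h(a-a')\le2(F_\beta(r)-F(r))+Ch^2 ,$$
with $C$ independent of $\beta$. Let $\beta\to\infty$, and then let $h\to0$ from either side. We obtain $a=a'$.

**Case 2.** Let $0<x<1$. The weight now changes the law of the kit, so we must first show that the kit has a unique limit.

*Step 1: comparison with unweighted instances.* Let $\psi$ indicate that a new random constraint is satisfied. For every soluble instance, $1-p\le E_\psi\langle\psi\rangle^x\le1$. Therefore
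$$W(n,m)/2\le W(n,m+1)\le W(n,m).\tag{6.2}$$
For the same reason, under $P_x$ each constraint has conditional density at most $2$ given all the others, and hence also given the earlier ones.

By rejection sampling, the weighted instance is whp contained in an unweighted instance with $3m$ constraints. So (6.1) holds whp under $P_x$, and $K/n$ is tight in norm. Its limit laws are supported on the following convex set $\mathcal V$. The elements of $\mathcal V$ are the $\nu\ge0$ supported on trees with zero field, with $\sum\nu(\Gamma)|\Gamma|^2<\infty$, whose total masses of variables, red constraints and slots are $1$, $\kappa r$ and $k(1-\kappa)r$.

*Step 2: the probability of a kit.* Let $K$ have $n$ variables, $m_R$ red constraints and $km_B$ slots, where $m=m_R+m_B$. Counting labellings shows that its probability in the free model is
$$P(K)=\frac{n!\,m!\,(km_B)!\,\kappa^{m_R}(1-\kappa)^{m_B}}{m_B!\,(nd)^{km}\prod_\Gamma K(\Gamma)!\,\mathrm{aut}(\Gamma)^{K(\Gamma)}} .$$
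Suppose that (6.1) holds and that $K/n\to\nu\in\mathcal V$ in norm. Stirling's formula gives
$$\ln P(K)=nS(\nu)-\Big(\sum_\Gamma K(\Gamma)-n+(k-1)m_R\Big)\ln n+o(n),\tag{6.3}$$
where
$$S(\nu)=c_0-\sum_\Gamma\nu(\Gamma)\ln\big(\nu(\Gamma)\,\mathrm{aut}(\Gamma)\big)$$
and $c_0$ does not depend on $\nu$. The bracket in (6.3) is non-negative, and it vanishes when all pieces are trees.

To justify the limit of the sum, note that there are at most $(t+1)^{Ct}$ pieces of size $t$, each with at most $t!$ automorphisms. Use $u\ln(1/u)\le\lambda u+e^{-\lambda}$ with $\lambda=2Ct\ln(t+1)$. By (6.1), pieces larger than $T$ then contribute $O(\ln T/T)$ after division by $n$.

In particular, $S$ is finite and strictly concave on $\mathcal V$. Also, the pieces larger than $T$ can be listed with $O(n\ln T/T)$ bits. So only $e^{o(n)}$ kits satisfy (6.1).

*Step 3: an upper bound.* Let $w_*$ be the smallest limit point of $n^{-1}\ln W(n,m)$ as $n\to\infty$ and $m/n\to r$. It is finite by (6.2). We claim that, for all $\nu\in\mathcal V$,
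$$S(\nu)+x\Psi_\beta(\nu)\le w_*+\varepsilon_\beta,\qquad\text{where }\varepsilon_\beta=r\ln(1+2e^{-\beta x}).\tag{6.4}$$

Summing over sets $R$ of constraints gives $Z_\beta\le\sum_Re^{-\beta|R|}Z(\phi\setminus R)$. Subadditivity of $t^x$ and (6.2) then give
$$EZ_\beta^x\le(1+2e^{-\beta x})^mW(n,m).$$
In the free model the same bound holds up to a factor $(1+O(e^\beta/n))^m=O(1)$. To see this, resample each constraint that repeats a variable.

Take $(n,m)$ along a sequence attaining $w_*$. Add to $\lfloor(n-k)\nu\rfloor$ fewer than $k$ pieces, each with one variable and one slot, so that $k$ divides the number of slots. The result is the kit of an instance with $n'=n-o(n)\le n$ variables and $m'=m+o(n)$ constraints, and all its pieces are trees.

By (6.3) and Proposition 4.1, the free model of size $(n',m')$ has
$$EZ_\beta^x\ge\exp\big(nS(\nu)+nx\Psi_\beta(\nu)-o(n)\big).$$
Passing to size $(n,m)$ loses at most a factor $(n'/n)^{km}e^{-\beta|m-m'|}=e^{-o(n)}$. This proves (6.4).

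*Step 4: uniqueness.* Let $(\nu,a)$ lie in the support of a subsequential limit law of $(K/n,A/n)$. There are only $e^{o(n)}$ relevant kits. So along the subsequence we can choose kits $K_n$ satisfying (6.1), with $K_n/n\to\nu$, and numbers $\delta_n\to0$, such that
$$P_x(K=K_n,\ |A/n-a|\le\delta_n)=e^{-o(n)}.$$

Let $t$ be the fraction of solutions with $|A/n-a|\le\delta_n$. Then
$$Z^xt\le(Zt)^x\le e^{-xhan+o(n)}Z_\beta(K^h)^x.$$
Take expectations on the event $K=K_n$, pass to the free model, and use (6.3). We obtain
$$w_*+xha\le S(\nu)+x\Psi_\beta(\nu^h).\tag{6.5}$$

Let $(\nu',a')$ be another such point, possibly from another sequence. Average the two inequalities (6.5) at $h=0$. Concavity of $\Psi_\beta$ and (6.4) give
$$\frac{S(\nu)+S(\nu')}2\ge S\Big(\frac{\nu+\nu'}2\Big)-\varepsilon_\beta .$$
Let $\beta\to\infty$. Strict concavity forces $\nu=\nu'$, and this determines $a_0$.

Now add (6.5) for $(a,h)$ and for $(a',-h)$. Proposition 4.2 and (6.4) give $xh(a-a')\le2\varepsilon_\beta+Ch^2$. As in Case 1, $a=a'$. ∎

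Proposition 6.1 concerns a single solution. The next proposition recovers from it the similarity of two solutions, by using small stars that already occur in the instance.

**Proposition 6.2** *Put $b=d^{2-k}$. For every integer $\ell\ge1$, the quantity $E_x(1-2b/d+b^2s/d)^\ell$ converges as $n\to\infty$ and $m/n\to r$, to a limit that does not depend on the sequence.*

**Proof.** Fix $j\ge0$. A *star* is an ordered list of $e=\ell+j$ red constraints of the following form.

- All have the same first literal $(o,1)$. We call $o$ the centre.
- In the first $\ell$ constraints, the second literals $(i_1,c_1),\dots,(i_\ell,c_\ell)$ may have any values.
- Every remaining literal has value $1$. Its variable is called a leaf.
- All these variables are distinct, and neither the centre nor any leaf occurs in another constraint.

The centre and the leaves number $v=1+\ell(k-2)+j(k-1)$. Let $\xi_o$ be the number of stars centred at $o$, divided by $e!$. This lies in $[0,1]$ and is determined by the piece containing $o$.

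Work with $\phi(n+v,m+e)$. Condition on a specified list of constraints forming a star with specified centre and leaves. The rest of the instance is then distributed as $\phi(n,m)$. Independently of it, the $i_t$ are uniform distinct variables and the $c_t$ are independent uniform values. Put
$$u(\sigma)=\prod_{t=1}^\ell\big(1-b\,\mathbf 1\{\sigma_{i_t}=c_t\}\big),\qquad\lambda=\frac{(1-d^{1-k})^j}{d-1}.$$

A solution $\sigma$ of the rest has $(d-1)d^{v-1}(1+\lambda u(\sigma))$ extensions. A fraction $\lambda u(\sigma)/(1+\lambda u(\sigma))$ of them give the centre the value $1$. Summing over all possible stars gives the exact identity
$$\frac{E_xA}{E_xX}=\frac{E_x\big[\lambda\langle u\rangle(1+\lambda\langle u\rangle)^{x-1}\big]}{E_x\big[(1+\lambda\langle u\rangle)^x\big]} .\tag{6.6}$$
The left side refers to $\phi(n+v,m+e)$. The right side refers to $\phi(n,m)$ and includes the average over $u$.

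We check that $a_0>0$. There are $\Theta(n^{e+v})$ choices of list, centre and leaves. Each forms a star with probability $\Theta(n^{-jk-\ell(k-1)})$, so $EX=\Theta(n)$. Every solution of the rest has an extension, and hence
$$E_xX\ge EX\cdot\frac{W(n,m)}{W(n+v,m+e)} .$$

For $x=0$ the last ratio tends to $1$. For $x>0$, delete $v$ fixed variables together with the $R$ constraints that meet them. By (6.2),
$$W(n+v,m+e)\le d^{\,v}\,E[2^R]\,W(n,m).$$
Here $R$ is binomial with bounded mean, so $E[2^R]=O(1)$. Thus $a_0>0$, and Proposition 6.1 shows that (6.6) converges to $a/a_0$.

The mean $\bar u=E_x\langle u\rangle$ equals $(1-b/d)^\ell$ exactly. Since $0\le u\le1$, the right side of (6.6) is
$$\lambda\bar u-\lambda^2\big(x\bar u^2+(1-x)E_x[\langle u\rangle^2]\big)+O(\lambda^3),$$
uniformly in $n$ and $m$. So any two limit points of $E_x[\langle u\rangle^2]$ differ by $O(\lambda/(1-x))$. This quantity does not depend on $j$, while $\lambda\to0$ as $j\to\infty$. Hence it converges. Finally,
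$$E_x[\langle u\rangle^2]=E_x[u(\sigma)u(\tau)]=E_x(1-2b/d+b^2s/d)^\ell+O(1/n).\qquad∎$$

**Proof of Theorem 1.1.** Combine Propositions 3.1 and 3.2. ∎

**Proof of Theorem 1.2.** By Proposition 6.2, all moments of $s$ converge. Since $0\le s\le1$, its law converges to some $\zeta_{x,r}$ along every sequence with $m/n\to r$.

Let $r^{(i)}\to r$ in $\mathcal J$. Choose $n_i\ge i$ so large that the law of $s$ at $(n_i,\lfloor r^{(i)}n_i\rfloor)$ is within $1/i$ of $\zeta_{x,r^{(i)}}$ in the Lévy metric. These laws converge to $\zeta_{x,r}$, so $\zeta_{x,r^{(i)}}\to\zeta_{x,r}$. Convergence along every such sequence also gives local uniformity. ∎

**Proof of Corollary 1.3.** By the theorem of [11] quoted in Section 1, $r_{cond}<r_{sat}$ and $\zeta_{0,r}$ is a point mass for $r<r_{cond}$. By Theorem 1.2, the variance of $\zeta_{0,r}$ is continuous at $r_{cond}$. Both assertions follow. ∎

## 7. Conclusions and future work

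The jump found by Xu and Li depends on how instances are weighted. When $k+d$ is large, it occurs for every weight $Z^x$ with $x\ge1$, close to the density at which the expected number of solutions is one. When each constraint forbids one tuple, it is absent for every $0<x<1$. For typical instances of random $k$-SAT with $k\ge3$, the limiting distribution of the similarity degree exists and varies continuously throughout the soluble phase.

Three questions remain.

1. Does Theorem 1.2 hold for $q>1$? Our interpolation uses the fact that violation of a constraint is a product of single-variable conditions.
2. Does $m_n^*/n$ converge for every real $x\ge1$, and what are the limit curves on the two sides of the jump?
3. What is $\zeta_{x,r}$? Our proof gives existence and continuity but no formula, and it does not show that the mean increases with $r$.
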